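# The Price of Truthful Worker Profiles in Budgeted Posted-Price Procurement

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Should the price of a crowdsourcing task depend on the worker's profile? How much harder is it to learn such prices when workers report their own profiles? We study a requester who posts prices to $N$ workers under a budget proportional to $N$. Each worker has a one-dimensional profile and a private cost, drawn i.i.d. from an arbitrary joint distribution, and every assignment has unit value.

We prove that truthfulness about profiles, required for every outcome of the mechanism's coins, has a polynomial cost. The benchmark is the best mixture of truthful price schedules. With verified profiles, regret $N^{2/3+o(1)}$ is achievable. With self-reported profiles and a budget of at most $N/10$, it is not, in any of three models. If the cost of misreporting is linear up to a cap, the minimax regret for the worst cap is $\widetilde\Theta(N^{3/4})$. If that cost is linear, the regret is $\widetilde\Omega(N^{5/7})$. Even if workers can only understate their profiles, the regret is $\Omega(N^{2/3+\gamma})$ for a very small absolute constant $\gamma>0$.

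**Keywords:** crowdsourcing, posted prices, incentive compatibility, regret minimization, contextual bandits

## 1. INTRODUCTION

Singla and Krause [20] showed how a requester with a budget can learn what to pay from accept/reject decisions alone. Their mechanism treats all workers alike, and they ask for mechanisms that account for differences between workers. Their Mechanical Turk survey gives a reason to do so: workers named their usage time and number of friends among the factors behind their bids.

**Self-reported profiles.** Those attributes were reported by the workers themselves. A single posted price is truthful because nothing the worker says can change it. Once the price depends on a profile, a worker may hide a qualification or pay to fake one. Each schedule of prices must then make honest reporting optimal, including the schedules used for exploration.

**Two effects of truthfulness.** This requirement shrinks the set of useful schedules, a loss that even a fully informed requester suffers. It may also slow down learning. We isolate the second effect by holding the benchmark fixed and changing only whether profiles are verified.

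### 1.1 Our Results

The table gives our bounds on the minimax regret. Workers are i.i.d., assignments have unit value, and the budget is $B=\rho N$ for a fixed $\rho\le 1/10$.

| Possible misreports | Verified, upper bound | Self-reported, lower bound | Self-reported, upper bound |
|---|---|---|---|
| Capped linear cost, worst cap | $N^{2/3+o(1)}$ | $\widetilde\Omega(N^{3/4})$ | $\widetilde O(N^{3/4})$ |
| Linear cost | $N^{2/3+o(1)}$ | $\widetilde\Omega(N^{5/7})$ | $\widetilde O(N^{3/4})$ |
| Understatement only | $N^{2/3+o(1)}$ | $\Omega(N^{2/3+\gamma})$ | $\widetilde O(N^{3/4})$ |

The lower bounds are our main contribution. The upper bounds show that truthfulness is their cause, and that the first is tight up to logarithms. The cap in the first row depends on $N$. The other two rows leave gaps, and in the last we obtain only $\gamma=10^{-21}$.

The last row needs the most work. There the truthful schedules are all nondecreasing functions, and one of them can visit every price level at once. We show that the obstacle is the number of times the requester can adapt. The proof rests on a new trade-off between queries and rounds for detecting a good monotone path in a matrix.

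The same proofs separate proper from improper learning of monotone and Lipschitz policies in contextual bandits without a budget.

## 2. RELATED WORK

**Budgeted procurement.** Posted prices under a budget were studied in [5, 20] and generalized to bandits with knapsacks in [6]. Our benchmark is the linear relaxation of [6, 7]. Lagrangian treatments of budgets are standard, e.g. [15]. Our variant needs a learner only for fixed multipliers.

**Learning prices with contexts.** Kleinberg and Leighton [16] established the exponent $2/3$ for pricing without contexts. We borrow their device of perturbing a distribution under which many prices are equally good. Cesa-Bianchi et al. [9] give regret $\widetilde O(N^{3/4})$ against one-dimensional Lipschitz policies with Lipschitz losses and bandit feedback, and note the absence of a matching lower bound. Han et al. [13] obtain $\widetilde O(\sqrt N)$ against Lipschitz bidding policies with full feedback. Xu and Wang [21] obtain $\widetilde O(N^{2/3})$ for linear valuations.

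**Incentives in learning.** Our misreporting models follow partial verification [12] and strategic classification [14]. Liu et al. [18] study pricing with manipulated features in a parametric model. The closest results in spirit are [4, 11], where truthful bidding raises the regret of pay-per-click auctions from $\sqrt N$ to $N^{2/3}$. Their bidders take part in every round, whereas our workers appear once.

**Techniques.** Our verified mechanism adapts the idea of nested sampling on a tree from [2]. Our truthful mechanism combines Exp4 [3], smoothing [17] and implicit exploration [19]. The last lower bound uses three earlier ideas: the logarithmic cost of nonadaptive search among noisy alternatives (see [1]), measuring information per query under composition [8], and multiscale arguments from fractal percolation [10].

## 3. PROBLEM STATEMENT

**The requester and workers.** The budget is $B=\rho N$, with $\rho\in(0,1]$ fixed. Constants may depend on $\rho$, and $N$ is large. Each worker has a profile $x\in[0,1]$ and a cost $c\in(0,1]$. The pairs are i.i.d. from an unknown distribution.

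Before each arrival the mechanism chooses a *schedule* $\pi:[0,1]\to[0,1]$, possibly at random. It then observes $x$ and whether $c\le\pi(x)$. If so, it gains one unit of utility and pays $\pi(x)$. Total payments may never exceed $B$.

**Truthfulness.** A worker with profile $x$ can report $x'$ at a known cost $d(x,x')$. We consider three models.

- *Concealment:* $d(x,x')=0$ for $x'\le x$, and $\infty$ otherwise.
- *Linear cost:* $d(x,x')=|x-x'|$.
- *Capped cost:* $d(x,x')=\min\{|x-x'|,\eta\}$, where $\eta$ is a flat fee for a forged profile.

A schedule is *truthful* if $\pi(x')-\pi(x)\le d(x,x')$ for all $x,x'$. Let $\Pi$ be the set of truthful schedules. In each model, its members have total variation at most 1.

A *truthful mechanism* uses only schedules in $\Pi$. This is universal truthfulness, and lotteries that are truthful only in expectation are outside our scope. A *verified mechanism* may use any schedule.

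Tolerating misreports does not help. Suppose workers best respond to an arbitrary $\pi$, breaking ties by a fixed rule depending on $x$ and $\pi$. Then $\max_{x'}\{\pi(x')-d(x,x')\}$ is a truthful schedule. It hires the same workers for no more money, and lets the requester simulate their original reports.

**Benchmark and regret.** Let $u(\pi)$ and $\mathrm{pay}(\pi)$ be the expected utility and payment in one round. Define

$$\mathrm{OPT}=N\cdot\sup\{\mathbb E\,u(\pi):\ \mathbb E\,\mathrm{pay}(\pi)\le\rho\},$$

where the supremum is over distributions on $\Pi$. For both kinds of mechanism, regret is OPT minus expected utility.

## 4. MECHANISMS

### 4.1 Methodology

**Removing the budget.** Put $\Lambda=2/\rho$. For $\lambda\in[0,\Lambda]$, call utility minus $\lambda$ times payment the *surplus*. Let $R_\lambda=\sup_{\pi\in\Pi}\{u(\pi)-\lambda\,\mathrm{pay}(\pi)\}$, so that $\mathrm{OPT}/N\le\lambda\rho+R_\lambda$.

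A learner has *error* $E$ if, for each $\lambda$, with probability at least $1-N^{-2}$ its surplus after $t$ rounds is at least $tR_\lambda-E$ for all $t\le N$.

**Lemma 1.** *A learner with error $E\ge2(1+\Lambda)\sqrt{N\ln N}$ yields a budget feasible mechanism with regret $O(E\ln N)$. The mechanism uses only the learner's schedules and the zero schedule.*

The proof is in Appendix A.1. Our learners choose a nominal price $p\ge0$ and post $\min\{p,1,1/\lambda\}$. The surplus is then $f(p)=(1-\lambda\min\{p,1\})^+\mathbf 1\{c\le p\}\in[0,1]$, and

$$f(p')\ge f(p)-\Lambda(p'-p)\qquad\text{for }p'\ge p.\tag{1}$$

**Binning the profiles.** Let $s=\lceil120\ln N\rceil$. To form $M$ bins, offer price 0 for $sM-1$ rounds and cut at every $s$-th profile in sorted order. Ties are broken by a uniform number drawn before each round.

By Chernoff bounds, every bin has probability in $[1/(2M),2/M]$, except with probability $N^{-9}$. Replacing $\pi\in\Pi$ by its supremum on each bin keeps its variation at most 1. By (1), this loses at most $2\Lambda/M$ per round.

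### 4.2 BP-TREE for verified profiles

Let $D=\lceil\sqrt{\ln N/\ln\ln N}\rceil$, $k=\lceil N^{1/(3D)}\rceil$ and $M=k^D$. Arrange the $M$ bins as the leaves of a $k$-ary tree, whose level $j$ has $k^j$ *blocks* of consecutive bins. Each bin $i$ keeps a baseline price $b_i$, initially 0, which it uses when not testing.

**Tests.** A test of price $p$ in bin $i$ at precision $\delta$ uses up to $\nu=\lceil128s/\delta^2\rceil$ pairs of workers from that bin. One worker in each pair gets $p$ and the other gets $b_i$. The test fails as soon as the cumulative surplus difference drops below $-\delta\nu/8$. It passes if the final difference is at least $\delta\nu/2$.

**Searches.** A search has parameters $\varepsilon,\delta,n_0,\dots,n_{D-1}$. Put $\mu=\varepsilon/(8s\delta)$ and $h_j=D/(\mu k^j)$.

A level-$j$ *box* is a level-$j$ block together with a price window $[zh_j,(z+2)h_j]$, $z\in\mathbb Z$. The root has window $[0,2h_0]$. The children of a box pair each sub-block with each of the at most $5k$ next-level windows meeting its own. Boxes with different parents are treated as distinct.

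A leaf box *passes* if its upper endpoint, clipped to $[0,1]$, passes a test at precision $\delta$. Each test is run at most once. A sub-block is *live* in a box if some child over it passes. An internal level-$j$ box samples each sub-block once, independently, with probability $\min\{1,s/n_j\}$. It passes if at least $\min\{n_j,s\}/2$ sampled sub-blocks are live.

The search selects the root and proceeds in $D$ stages. Each stage evaluates all children of the selected boxes, then selects one passing child over each live sub-block. The samples determine which tests a stage needs, so all bins work in parallel.

**Mechanism 1: the BP-TREE learner**

> For $\varepsilon=\frac12,\frac14,\dots$, while $\varepsilon\ge\varepsilon_0:=64\Lambda sD/M$, repeat this *sweep* $64s(8s)^D$ times.
> 1. Run a search for every choice of powers of two $\delta\in[\varepsilon/4,1]$ and $n_j\in[1,k]$ with $\prod_j n_j\ge\mu M/(2s)^D$.
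> 2. In each bin with a passed test, adopt a passed price of largest $\delta$ as the baseline.
>
> Afterwards use the baselines.

### 4.3 BP-EXP for self-reported profiles

Let $\varepsilon=N^{-1/4}$. For linear and capped costs, let $\mathcal E\subseteq\Pi$ be a smallest $\varepsilon$-net in the supremum norm. For concealment, let $\mathcal E$ be the nondecreasing maps from $\lceil1/\varepsilon\rceil$ bins to $\varepsilon\mathbb Z\cap[0,1]$. In all cases $\ln|\mathcal E|=O(1/\varepsilon)$.

Expert $e\in\mathcal E$ proposes the nominal price $e(x)+\xi$, with $\xi$ uniform on $[\varepsilon,2\varepsilon]$. Let $g_e(p\mid x)\le1/\varepsilon$ be its density.

**Mechanism 2: the BP-EXP learner**

> Start with uniform weights $w_e$. In each round:
> 1. Draw $e$ from the weights, draw $\xi$, and post $\min\{e(\cdot)+\xi,1,1/\lambda\}$.
> 2. At the realized profile and nominal price, set $\ell=1-f(p)$, $g=\sum_e w_eg_e$ and $\hat\ell_e=\ell g_e/(g+\varepsilon)$.
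> 3. Multiply each $w_e$ by $\exp(-\varepsilon^2\hat\ell_e)$ and normalize.

Adding a constant and truncating at a constant both preserve truthfulness.

### 4.4 Performance Analysis

**Theorem 1.** *Combine these learners with Lemma 1. In all three models and for every distribution, BP-TREE is a verified mechanism with regret $N^{2/3+o(1)}$, and BP-EXP is a truthful mechanism with regret $O(N^{3/4}\ln^2N)$.*

The proof is in Appendix A.2.

## 5. LOWER BOUNDS

From now on $\rho\le1/10$, surplus refers to $\lambda=1$, and the parameter names of Section 4 are reused. Every budget feasible mechanism satisfies

$$\text{expected utility}\ \le\ B+\text{expected total surplus}.\tag{2}$$

### 5.1 Hiding bits in a market

**Marked cells.** Take finitely many profiles, and price *levels* in $[1/4,1/2]$ at least $\varepsilon$ apart. A *cell* is a pair of a profile and a level. Some cells are *marked*. For a constant $\kappa\le1/6$, put cost atoms at the levels so that

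$$\Pr(c\le p\mid x)=\frac{\kappa}{1-p}\Big(1+\frac\varepsilon2\,\mathbf 1\{(x,p)\text{ is marked}\}\Big)$$

at each level $p$. Put the remaining mass at 1. This is a distribution, since $1/(1-p)$ grows by a factor of at least $1+\varepsilon$ between levels.

An unmarked cell has expected surplus $\kappa$, and a mark adds $\kappa\varepsilon/2$. Any other price in $[1/4,1)$ *uses* the cell of the highest level below it. It gets the same response and no more surplus.

**Tiles.** Let $k=\lceil2\log_2N\rceil$. A *tile* is an array with columns and rows $0,\dots,3k$ that encodes one bit. Draw $s_1,\dots,s_k\in\{0,1\}$ uniformly, subject to their sum being even exactly when the bit is 1. Mark:

- row 0 of column 0;
- the rows congruent to $s_i$ modulo 3 in column $3i-2$, and to $2s_i$ in column $3i-1$;
- the multiples of 3 in column $3i$ for $0<i<k$, and the multiples of 6 in column $3k$.

A *walk* visits one entry per column and changes row by at most one per step. We will place tile entries on distinct cells of a market.

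**Lemma 2.** *(a) The best walk through a tile with bit $b$ collects $3k+b$ marks, and some best walk starts in row 0.*

*(b) There is $n=\Theta(1/(k\varepsilon^2))$ such that changing a tile's bit changes the joint law of the first $n$ responses from each of its cells by at most $N^{-2}$ in total variation.*

### 5.2 Costly misreports

**Theorem 2.** *Let $\rho\le1/10$. With linear cost, every truthful mechanism has regret $\Omega(N^{5/7}/\ln^2N)$ on some distribution. With capped cost and a suitable $\eta=\Theta(N^{-1/4}\sqrt{\ln N})$, every truthful mechanism has regret $\Omega(N^{3/4}/\ln^2N)$ on some distribution.*

The hard market has many narrow bands of prices, one of them slightly better than the rest. A verified mechanism can examine different bands on different profiles. A truthful schedule must stay in one band or pay to cross between bands. Appendix A.3 proves Lemma 2 and Theorem 2.

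### 5.3 Concealment

A nondecreasing schedule can jump between bands for free, so we need another construction. Fix the constants

$$A=2^{21},\quad K=2^A,\quad W=A^3,\quad S=K(1-1/W),\quad\beta=A^{-2},\quad\zeta=W^{-6}.$$

**A recursive matrix.** A level-0 *unit* of type $b$ is the bit $b$. A level-$j$ *slot* is a stack of $K$ level-$j$ units, independent given their types. In a *full* slot, one uniformly chosen unit has type 1 and the others have type 0. In an *empty* slot all have type 0.

A level-$(j+1)$ unit consists of $S$ independent level-$j$ slots side by side. Every slot is independently *seeded* with probability $\zeta$. In a type-1 unit all slots are full. In a type-0 unit the seeded slots are full and the others are empty.

A level-$D$ unit is thus a matrix with $S^D$ columns and $K^D$ rows. Give the column with base-$S$ digits $i_D\cdots i_1$ the position $\tau(i)=W\sum_j i_jK^j$. A *path* picks a row $y(i)$ in each column, subject to $|y(i)-y(i')|\le|\tau(i)-\tau(i')|$.

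**Lemma 3.** *A level-$D$ unit of type 1 has a path of ones for which these inequalities are strict whenever $i\ne i'$. In a unit of type 0, with probability at least $1-4\zeta$, every path has at least $Z_0=\frac12(1-1/W)^DS^D$ zeros.*

**Queries against rounds.** Consider a randomized algorithm that reads $q_t$ entries in round $t=1,\dots,R$, chosen using the answers from earlier rounds. Its transcript includes its random coins. For weights $\omega_t>0$, define

$$\mathrm{cost}=\sum_t\omega_tq_t,\qquad H(\omega)=\Big(\sum_t\omega_t^{-\beta}\Big)^{1/\beta}.$$

**Lemma 4.** *Let $P_b$ be the law of the transcript on a level-$j$ unit of type $b$, where $j\ge1$. For all algorithms and all weights,*

$$\mathrm{KL}(P_1\|P_0)\le a_j\,H(\omega)\,\mathbb E_{P_1}[\mathrm{cost}],\qquad a_j=\ln(1/\zeta)\,(2K)^{1-j}.$$

With unit weights, distinguishing the types requires queries $\times\,R^{1/\beta}=\Omega((2K)^D)$. General weights make the induction possible. Evidence found early has had little time to accumulate, while evidence found late leaves little time to act on it.

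**Theorem 3.** *Let $\rho\le1/10$ and $\gamma=10^{-21}$. Under concealment, every truthful mechanism has regret $\Omega(N^{2/3+\gamma})$ on some distribution. This holds even if OPT is restricted to a single schedule.*

Appendix A.4 proves Lemmas 3 and 4 and Theorem 3.

**Corollary 1.** *Consider i.i.d. contextual bandits with reward $(1-p)\mathbf 1\{c\le p\}$ and no budget. Against each class $\Pi$, an unrestricted learner achieves regret $N^{2/3+o(1)}$. A proper learner, which picks a member of $\Pi$ before seeing each context, obeys the lower bounds of Theorems 2 and 3.*

*Proof.* Use the BP-TREE learner with $\lambda=1$. The lower bound proofs bound the loss in surplus directly. ∎

## 6. CONCLUSIONS AND FUTURE WORK

Posted prices elicit honest decisions about costs automatically. Eliciting honest profiles makes learning polynomially slower, even when the benchmark obeys the same incentive constraints.

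The exact exponents for linear cost and for concealment remain open. Our hard distributions are highly irregular, and it would be useful to know which regularity assumptions remove the gap. Other questions are whether lotteries help, and whether BP-EXP can be made computationally efficient.

## APPENDIX

## A. PROOFS

### A.1 Removing the budget

**Proof of Lemma 1.** The mechanism makes a few trial runs and then replays a mixture of them.

*Trial runs.* Put $F=\lceil4\ln N\rceil$, $T=\lfloor\rho N/(4(F+20))\rfloor$, $w_r=\Lambda(3/4)^r$, $\theta_r=16E/w_r$ and $\lambda_0=0$.

Run $r=0,1,\dots$ starts a fresh learner at $\lambda_r$. Let $t_r$ be its length, $U_r$ its utility, and $Q_r$ its payments minus $\rho t_r$. It ends after $T$ rounds, and is then called *long*, or earlier when $|Q_r|\ge\theta_r$. In the latter case it has sign $\sigma_r=\operatorname{sign}Q_r$, and $\lambda_{r+1}$ is $\lambda_r+\sigma_rw_r$ clipped to $[0,\Lambda]$.

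Stop after run $m$ if it is long, or if

$$m\ge3,\qquad\sigma_m=-\sigma_{m-3},\qquad\sigma_m(\lambda_m-\lambda_{m-3})\ge w_{m-3}/4.\tag{3}$$

Since $\theta_F>N$, we have $m\le F$, so the runs spend at most $B/4$.

*Replay.* Write $Q(y)=\sum y_rQ_r$. Choose reals $y_r\ge1$ with $\sum y_rt_r=N$ to maximize

$$J(y)=\sum y_r(U_r-E)-\Lambda Q(y)^+.$$

In each of the remaining $N'$ rounds, pick run $r$ with probability proportional to $(y_r-1)t_r$ and post a uniformly chosen schedule from it. Stop when less than 1 of the budget remains.

Let $e_0=2\sqrt{N\ln N}$. Except with probability $o(1/N)$, all learners meet their guarantees, and each run's utility and payments are within $e_0$ of the sums of their conditional means (Azuma's inequality). Assume this.

Let $B'\ge3B/4$ be the budget left after the runs, and $\bar p$ the mean payment per replay round. Then $N'\bar p-B'\le Q(y)+e_0\sum y_r$. By Hoeffding's inequality, with probability $1-o(1/N)$ the replay lasts at least $\min\{N',\lfloor(B'-1-e_0)/\bar p\rfloor\}$ rounds. If this is less than $N'$, then $\bar p\ge\rho/2$. So at most $1+\Lambda(Q(y)^++e_0\sum y_r+1+e_0)$ rounds are lost. As $E\ge(1+\Lambda)e_0$, the expected total utility is at least $J(y)-O(E)$.

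*A good mixture exists.* The learner's guarantee gives $U_r\ge t_r\mathrm{OPT}/N+\lambda_rQ_r-E$. Hence $J(y)\ge\mathrm{OPT}+\Psi(y)$, where

$$\Psi(y)=\sum y_r(\lambda_rQ_r-2E)-\Lambda Q(y)^+.$$

The function $\Psi$ is superadditive and positively homogeneous. Since $|\lambda_r-\lambda_m|\le4w_r$ and $|Q_r|\le2\theta_r$,

$$\Psi(y)\ge\lambda_mQ(y)-\Lambda Q(y)^+-130E\sum y_r.\tag{4}$$

Suppose $m\ge1$. We claim that one of the last four runs has negative sign, or else $\lambda_m=\Lambda$. This is clear if no run has negative sign. Otherwise, suppose the last such run is $r\le m-4$. Then $\lambda_{r+3}\ge\min\{\Lambda,\lambda_r+5w_r/16\}$. Condition (3) failed at $r+3$, so $\lambda_{r+3}=\Lambda$, and the multiplier stays there. Symmetrically, one of the last four runs has positive sign, or else $\lambda_m=0$.

Therefore, if $|Q(y)|\le8\theta_m$, adding weight at most 19 to one run makes the first two terms of (4) sum to zero. Call this *balancing* $y$. If $m=0$, those terms sum to at least $-128E$ without any change.

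Balance the all-ones vector. The result takes at most $N$ rounds and has $\Psi\ge-O(E\ln N)$. Fill the remaining time as follows.

- If run $m$ is long, balance its indicator vector and use at most $N/T=O(\ln N)$ copies.
- If (3) holds, use a multiple of the vector with weights $1/|Q_m|$ and $1/|Q_{m-3}|$ on these two runs. It has $Q=0$ and $\Psi\ge w_{m-3}/4-4E/\theta_{m-3}=0$.

In both cases we obtain a feasible $y$ with $\Psi(y)\ge-O(E\ln N)$. ∎

### A.2 Regret bounds for the mechanisms

**Proof of Theorem 1 for BP-TREE.** Write $\Gamma$ for any factor $k^{O(1)}s^{O(D)}=N^{o(1)}$. Let $r(i,p)$ be the mean surplus of $p$ in bin $i$. Let $R^*$ be the supremum of the mean surplus over schedules that are constant on bins and have variation at most 1.

Give each possible test its own independent sequence of responses. There are at most $N^3$ events below, each failing with probability at most $2N^{-10}$. We assume that all hold.

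*Tests.* By the maximal Hoeffding inequality, each cumulative difference stays within $\delta\nu/8$ of its mean. So a price that improves on $b_i$ by $3\delta/4$ passes, and a passing price improves by at least $\delta/4$. By the stopping rule, the sum of $r(i,b_i)-r(i,p)$ over any initial part of a test is at most $\delta\nu/4+1=O(s/\delta)$.

*Boxes.* A box's sample is independent of which sub-blocks are live. By Chernoff bounds, a level-$j$ box with at least $n_j$ live sub-blocks passes, and a passing box has at least $n_j/4$.

*Cost of a stage.* Fix a level-$j$ box and a bin in it. Let $X_t$ count the level-$t$ boxes over this bin that are reached when all its children are evaluated. Then $X_{j+1}\le5k$, and Chernoff bounds give $X_{t+1}\le5k(2sX_t/n_t+s)$. Since $n_t\le k$, induction gives

$$X_D\le5k\prod_{t=0}^{D-1}\frac{15sk}{n_t}\le\Gamma\delta/\varepsilon.$$

A bin lies in at most one selected box, so it needs at most $\Gamma/\varepsilon^2$ workers in the stage. By Chernoff bounds the stage lasts at most $\Gamma M/\varepsilon^2$ rounds. Its tests lose at most $\Gamma M/\varepsilon$ relative to the baselines.

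*Progress of a sweep.* Suppose the baselines earn less than $R^*-\varepsilon$. Take a schedule $\pi$ in the definition of $R^*$ that beats them by more than $\varepsilon$. Put $g_i=r(i,\pi_i)-r(i,b_i)$, so that $\sum g_i^+>\varepsilon M/2$.

We have $g_i^+\le\varepsilon/4+\sum_\delta\delta\,\mathbf 1\{g_i\ge\delta\}$, where the sum has at most $s$ terms. So for some $\delta$, at least $2\mu M$ bins have $g_i\ge\delta$.

Discard those lying in a level-$j$ block on which $\pi$ oscillates by more than $h_j$, for any $j<D$. Level $j$ has at most $1/h_j$ such blocks, covering at most $\mu M/D$ bins. At least $\mu M$ bins remain.

Now regularize the tree they span, from the bottom up. At each level, round each block's number of children down to a power of two by deleting children. Keep only the blocks with the value $n_j$ that retains the most bins. This loses a factor of at most $2s$ per level, so the resulting $n_0,\dots,n_{D-1}$ are among those searched.

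For each surviving block choose a window containing the range of $\pi$ on it. These choices form a subtree of boxes. Its leaves pass, by (1) and $2\Lambda h_D\le\delta/4$. By induction, each of its level-$j$ boxes has at least $n_j$ live sub-blocks and passes. In particular the root passes.

The search therefore selects at least $\prod_j(n_j/4)$ leaves. The sweep raises the baseline surplus by at least $\varepsilon/(64s(8s)^D)$.

*Conclusion.* Baselines never get worse. So their gap to $R^*$ is at most $2\varepsilon$ during the sweeps for $\varepsilon$, and at most $\varepsilon$ afterwards. There are at most $\Gamma$ stages in total. Adding the binning loss and applying Azuma's inequality, the error is at most

$$\Gamma M/\varepsilon_0+2\varepsilon_0N+2\Lambda N/M+sM+O(\sqrt{N\ln N})=N^{2/3+o(1)}.$$

Lemma 1 completes the proof. ∎

**Proof of Theorem 1 for BP-EXP.** Let $\mu_e$ be the mean loss of expert $e$, and put $Z=\ell g_e/g$, which has conditional mean $\mu_e$. Since $\hat\ell_e\le Z/(1+\varepsilon^2Z)$, we have $\exp(\varepsilon^2\hat\ell_e)\le1+\varepsilon^2Z$. By Ville's inequality, with probability at least $1-N^{-3}$, for all $e$ and $t$ the sum over the first $t$ rounds satisfies

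$$\sum\hat\ell_e\le t\mu_e+\varepsilon^{-2}\ln(|\mathcal E|N^3).$$

Put $Y=\varepsilon/(g+\varepsilon)$. Then $\sum_ew_e\hat\ell_e\ge\ell-Y$ and $\varepsilon^2\sum_ew_e\hat\ell_e^2\le Y$. The usual exponential weights inequality gives

$$\sum\ell\le\sum\hat\ell_e+\varepsilon^{-2}\ln|\mathcal E|+2\sum Y.$$

Nominal prices lie in $[0,2]$, so $Y\in[0,1]$ has conditional mean at most $2\varepsilon$. Hence $\sum Y=O(\varepsilon N)$, except with probability $N^{-3}$. By (1), some expert has mean surplus at least $R_\lambda-O(\varepsilon)$. The error is $O(N^{3/4}\ln N)$, and Lemma 1 applies. ∎

### A.3 Tiles and costly misreports

**Proof of Lemma 2.** (a) Any three consecutive rows contain exactly one row of each residue modulo 3. A walk that collects every mark before the last column is therefore forced. The only multiple of 3 it can reach in column $3i$ is $3(s_1+\dots+s_i)$. It can collect the last mark exactly when the sum is even.

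(b) Each $s_i$ affects its own $O(k)$ cells. It changes their acceptance probabilities, which are bounded away from 0 and 1, by $O(\varepsilon)$. Let $\mu_i^0,\mu_i^1$ be the two laws of their first $n$ responses. Their KL divergence is $O(kn\varepsilon^2)$, so for a suitable $n$ their total variation distance is at most $1/2$.

The laws under even and odd parity differ by the signed measure $2^{1-k}\bigotimes_i(\mu_i^0-\mu_i^1)$. Their distance is therefore at most $2^{-k}\le N^{-2}$. ∎

**Proof of Theorem 2.** Let $1/\varepsilon$ be an integer, and let profiles be uniform on $\{\varepsilon,2\varepsilon,\dots,1\}$. Put $\kappa=5\rho/3$ and $N_0=\lfloor n/(2\varepsilon)\rfloor$. For linear cost put $\Delta=4\sqrt\varepsilon$. For capped cost put $\Delta=8(3k+1)\varepsilon$ and $\eta=3k\varepsilon$.

Take the largest $\varepsilon$ with $N_0\ge400N\Delta$. Then $\varepsilon=\Theta((kN)^{-2/7})$ in the first case and $\varepsilon=\Theta((k^2N)^{-1/4})$ in the second. In both, $N_0=o(N)$ and $\Delta\ge8(3k+1)\varepsilon$.

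*The market.* Band $b\ge0$ has base $p_b=1/4+b\Delta\le1/2-\Delta$ and levels $p_b+y\varepsilon$ for $0\le y\le3k+1$. Its top level is unmarked. In the other levels place $T=\lfloor1/((6k+2)\varepsilon)\rfloor$ tiles side by side, each followed by $3k+1$ unmarked columns. All bands use the same columns.

Choose a band $b^*$ uniformly among those with $p_b\in[1/3,5/12]$. Its tiles have bit 1, and all other tiles have bit 0.

*The benchmark.* Put $g=\kappa\varepsilon^2T/2=\Theta(\varepsilon/k)$ and $r_0=\kappa+3kg$. In any band, follow best walks, return to row 0 between tiles, and interpolate linearly. This is a truthful schedule with surplus $r_0$, or $r_0+g$ in band $b^*$.

Its payment is $\kappa p_b/(1-p_b)+o(1)$. Up to $o(1)$, this is $\kappa/3$ in the lowest band, $\kappa$ in the highest, and between $\kappa/2$ and $5\kappa/7$ in $b^*$. So a mixture of $b^*$ and an extreme band pays exactly $\rho=3\kappa/5$ while giving $b^*$ weight at least $2/3$. Hence

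$$\mathrm{OPT}\ge B+N(r_0+2g/3).\tag{5}$$

*The surplus of a schedule.* A schedule *enters* band $b$ if one of these profiles has a price in $[p_b,p_b+(3k+1)\varepsilon)$. We claim that a truthful schedule entering $j$ bands has surplus at most

$$r_0+g\,\mathbf 1\{\text{it enters }b^*\}-g\,(j-1)^+.\tag{6}$$

Prices of adjacent profiles differ by at most $\varepsilon$. So the schedule collects a mark in all $3k+1$ columns of a tile only by walking through a single tile with bit 1. This gives the first two terms. With capped cost $j\le1$, and (6) follows.

With linear cost, the schedule crosses $[p_b+\Delta/2,p_b+\Delta)$ for each entered band $b$ except the highest. Each crossing involves at least $\Delta/(4\varepsilon)$ profiles, whose surplus is at most $\kappa(1-\Delta/4)$. It therefore costs at least $\kappa\Delta^2/16=\kappa\varepsilon\ge g$. This proves (6).

*Learning.* Let $j_t$ be the number of bands entered in round $t$. Let $n_b$ count the rounds $t$ that enter $b$ and satisfy $j_1+\dots+j_t\le3N$. Sum the last two terms of (6) over all rounds. If $\sum j_t>3N$ the sum is negative, and otherwise it is at most $g\,n_{b^*}$.

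Consider the market in which all bits are 0, with $b^*$ drawn independently. We have $\sum_bn_b\le3N$, and there are at least $1/(13\Delta)$ candidates for $b^*$. Thus $\Pr(n_{b^*}\ge N_0)\le39N\Delta/N_0\le1/10$.

Schedules are chosen before profiles arrive. So with probability $1-o(1)$, no profile appears more than $n$ times in the first $N_0$ rounds that enter $b^*$. By Lemma 2(b), the runs in the two markets can be coupled to agree through those rounds with probability $1-o(1)$.

In the actual market, therefore, $\mathbb E\,n_{b^*}\le N_0+(1/10+o(1))N$. By (2) and (5), the average regret is at least $gN/2=\Omega(N\varepsilon/k)$. Some realization of the market attains this bound. Substituting the two values of $\varepsilon$ proves the theorem. ∎

### A.4 Concealment

**Proof of Lemma 3.** In a type-1 unit, follow the type-1 unit of every slot recursively. Suppose $j$ is the highest digit in which two columns differ. Their chosen entries lie in the same level-$j$ unit, so their rows differ by less than $K^j$. Their positions differ by at least $WK^j\big(1-\frac{S-1}{K-1}\big)>K^j$. This proves the first claim.

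For $j\ge1$, a level-$j$ slot is an array of level-$(j-1)$ slots, its *children*, with $S$ columns and $K$ rows. Put $q=\lceil S/(W(W+1))\rceil$. Call a slot *bad* if it is seeded, or if some path meets bad children in $q$ different columns of this array. Badness depends only on the seeds within the slot.

We show by induction that a slot is bad with probability at most $2\zeta$. If a path meets children in columns $t<t'$, their rows in the array differ by at most $2W(t'-t)$. By the AM–GM inequality, the number of sets of $q$ children in distinct columns that a path can meet is at most $\binom Sq K(10WS/q)^q$. Since $S/q\le2W^2$, the probability that some such set is entirely bad is at most

$$K\,(2eW^2\cdot20W^3\cdot2\zeta)^q=K(80e/W)^q\le\zeta.$$

Adding the probability of being seeded completes the induction. By Markov's inequality, at least half of the $S$ top slots are not bad, with probability at least $1-4\zeta$.

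Assume this, and fix a path. A level-$j$ *block* is the set of columns of a level-$j$ slot. Call it *clean* if the path meets no bad level-$j$ slot over it.

Positions in a level-$j$ block span less than $WK^{j+1}$, and level-$j$ slots have height $K^{j+1}$. So the path meets at most $W+1$ of them over the block. A clean block therefore has at most $(W+1)(q-1)\le S/W$ sub-blocks that are not clean.

It follows that at least $Z_0$ columns lie in clean blocks at every level. In a type-0 unit, each 1 lies in some seeded slot. So the path has a zero in each of these columns. ∎

**Proof of Lemma 4.** The slots of a unit are independent under both types. Hence the log likelihood ratio of a transcript is a sum over slots. Each term has the expectation it would have for an algorithm that reads one slot and simulates the others as full slots. Costs also add.

It therefore suffices to prove the bound for one slot. Its law is $P$ (full) under type 1, and $(1-\zeta)O+\zeta P$ under type 0, where $O$ is the law of an empty slot.

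For $j=1$, the log likelihood ratio is at most $\ln(1/\zeta)$, and it is zero if nothing is read. Since $H(\omega)\omega_t\ge1$, the bound holds.

Let $j\ge2$, and scale the weights so that $H(\omega)=1$. Let $L_y$ be the likelihood ratio, type 1 against type 0, of the answers from the $y$-th unit in the slot. Then $Z=\frac1K\sum_yL_y$ is the likelihood ratio of $P$ against $O$. Under $O$ all of these evolve as mean-one martingales. Write $\psi(z)=\min\{z^2,|z|\}$, which is 2-Lipschitz.

*Step 1: reduction to empty slots.* Put $m=1-\zeta+\zeta Z$. The divergence is $\mathbb E_O[Z\ln(Z/m)-Z+m]$. The integrand is at most $(Z-m)^2/m\le(Z-1)^2$. For $Z\ge1$ it is also at most $(Z-m)\ln(Z/m)\le(Z-1)\ln(1/\zeta)$. Thus

$$\mathrm{KL}\le\ln(1/\zeta)\,\mathbb E_O\,\psi(Z-1).\tag{7}$$

Stop the algorithm after the first round with $Z\le1/2$. At that moment $\psi(Z-1)\ge1/4$, while continuing would give a conditional expectation of at most $3/2$. So stopping reduces the right side of (7) by a factor of at most 6. We now analyze the stopped algorithm, for which

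$$\mathbb E_O[\mathrm{cost}]\le2\,\mathbb E_P[\mathrm{cost}].\tag{8}$$

*Step 2: separating the units.* Put $x_y=(L_y-1)/K$, $V=\sum_y\ln(1+x_y)$ and $G=\sum_y(x_y-\ln(1+x_y))\ge0$. Then $Z-1=V+G$.

The quantity $e^V$ is the likelihood ratio of a slot whose units have type 1 independently with probability $1/K$. Hence $\mathbb E_Oe^V=1$, and so $\mathbb E_O[e^V-1-V]=\mathbb E_OG$.

We have $\psi(v)\le e\,(e^v-1-v)$ for all $v$, and $x-\ln(1+x)\le\psi(x)$ for $x\ge-1/2$. Therefore

$$\mathbb E_O\,\psi(Z-1)\le(e+2)\,\mathbb E_OG\le5\sum_y\mathbb E_O\,\psi(x_y).\tag{9}$$

*Step 3: early and late evidence.* Fix $y$, and regard the other units, all of type 0, as internal randomness. Let $L_t$ denote the value of $L_y$ after round $t$. Let $C_y$ be the expected cost, under $O$, of the queries to unit $y$.

Put $\theta=\beta\ln A$. Let $t^*$ be the first round with $\sum_{t\le t^*}\omega_t^{-\beta}>1-\theta$. Let $\sigma$ be the first $t$ such that either $t<t^*$ and $L_t\ge2$, or $L_t\ge K$. If there is none, put $\sigma=R$.

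The function $\phi(L)=L\ln L-L+1$ satisfies:

- $\phi(L)\ge L/6$ for $L\ge2$;
- $\phi(L)\ge\frac12L\ln K$ for $L\ge K$;
- $\phi(L)\ge(L-1)^2\ln K/(2K)$ for $L\le K$, because $\phi(L)/(L-1)^2$ is decreasing.

If $L_\sigma\ge2$, the conditional expectation of $\psi(x_y)$ at time $\sigma$ is at most $(L_\sigma+1)/K\le2L_\sigma/K$. If neither threshold is reached, then $\psi(x_y)\le(L_\sigma-1)^2/K^2$. Combining the three cases,

$$\mathbb E_O\,\psi(x_y)\le\frac{12}K\,\mathbb E_O\,\phi(L_{\sigma\wedge(t^*-1)})+\frac4{K\ln K}\,\mathbb E_O\,\phi(L_\sigma).\tag{10}$$

Both expectations on the right are KL divergences of stopped algorithms on a level-$(j-1)$ unit. We bound them by induction. Note that under type 1, the expected number of queries to this unit in round $t$ is the expectation under $O$ of that number times $L_{t-1}$.

The first algorithm uses only rounds before $t^*$. Their weights have $H\le(1-\theta)^{1/\beta}\le1/A$. Each round it executes starts with $L_{t-1}<2$, so its expected cost under type 1 is at most $2C_y$. Its divergence is at most $2a_{j-1}C_y/A$.

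For the second algorithm, use the weights $\omega'_t=\omega_t$ for $t\le t^*$ and $\omega'_t=\omega_t/K$ afterwards. An executed round starts with $L_{t-1}<2$ in the first range and $L_{t-1}<K$ in the second. So the expected cost under type 1 is again at most $2C_y$. Moreover $K^\beta-1\le1/A$, which gives

$$H(\omega')\le\big(1+\theta(K^\beta-1)\big)^{1/\beta}\le e^{(\ln A)/A}\le2.$$

Its divergence is at most $4a_{j-1}C_y$.

Substituting in (10) gives $\mathbb E_O\psi(x_y)\le48a_{j-1}C_y/(KA)$. With (7), (8), (9) and the factor 6, we obtain

$$\mathrm{KL}\le\frac{2880\ln(1/\zeta)}{KA}\,a_{j-1}\,\mathbb E_P[\mathrm{cost}]\le\frac{a_{j-1}}{2K}\,\mathbb E_P[\mathrm{cost}].$$

The last step uses $\ln(1/\zeta)=18\ln A$ and $A=2^{21}$. ∎

**Proof of Theorem 3.** Let $D$ be the least integer with $N\le(K^32^{\beta/4})^D$.

*The market.* Take a grid of $2WK^{D+1}$ by $2WK^{D+1}$ squares, each with side $15k+1$ cells. The side of the whole grid is $M=\Theta(kK^D)$ cells. The first coordinate indexes $M$ increasing profiles, each with probability $1/(2M)$. The second indexes the levels $1/4+Y\varepsilon$, $0\le Y<M$, where $\varepsilon=1/(4M)$. Put $\kappa=\rho/2$.

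Given a level-$D$ unit, encode its entry in column $i$ and row $y$ by a tile in the square

$$\big(\tau(i)-y+K^D,\ \tau(i)+y\big).$$

Within that square, put the tile's entry in column $a$ and row $z$ on the cell $(3a-2z+6k,\ 3a+2z)$. All other cells are unmarked.

Add one highest profile with probability $1/2$. Its costs satis $\Pr(c\le p)=\kappa/(1-p)$ for $p\in[1/2,9/10]$, with no mass below $1/2$ and the remaining mass at 1.

*Schedules are paths.* The cells used by a nondecreasing schedule $\pi$ form a chain in the coordinatewise order. So do the squares containing them. Hence $\pi$ visits at most one tile per matrix column, and the visited entries satisfy the path inequalities. They extend to a path by the usual extension of Lipschitz functions.

Within a tile, $\pi$ collects at most one mark per tile column. Marks collected in consecutive columns have rows with $2|z-z'|\le3$, so they are steps of a walk. Thus $\pi$ collects $3k+1$ marks in a tile only if its bit is 1.

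Let $Z(\pi)$ count the matrix columns in which $\pi$ visits no tile with bit 1. Its surplus is at most $r^*-gZ(\pi)$, where

$$g=\frac{\kappa\varepsilon}{4M},\qquad r^*=\kappa+g(3k+1)S^D.$$

Now take a unit of type 1. By Lemmas 2(a) and 3, it has $(3k+1)S^D$ marked cells that increase strictly in both coordinates. Extend them to a nondecreasing assignment of levels to the $M$ profiles. This contributes at most $\kappa$ to the payment.

As the highest profile's price ranges over $[1/2,9/10]$, its surplus stays at $\kappa$ and its contribution to the payment ranges over $[\kappa/2,9\kappa/2]$. So a single truthful schedule has surplus $r^*$ and payment exactly $\rho=2\kappa$. By (2), a mechanism posting $\pi_1,\dots,\pi_N$ has

$$\text{regret}\ \ge\ g\sum_t\mathbb E\,Z(\pi_t).\tag{11}$$

*A mechanism yields an algorithm with few rounds.* We simulate the mechanism with query access to the matrix. For every tile, draw the first $n$ responses of all its cells as if its bit were 0. When the bit is later read, draw $s_1,\dots,s_k$ from their conditional law given the bit and these responses. Use them to generate all further responses. There are at most $N$ tiles, so by Lemma 2(b) this is within $1/N$ of the true process in total variation.

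Divide time into epochs of $\lfloor nM/2\rfloor=\Theta(k^2K^{3D})$ arrivals. With probability $1-o(1)$, none of the $M$ profiles appears more than $n/2$ times in any epoch. Abort otherwise.

At the start of each epoch, read the bit of every unread tile that has a cell used more than $n/2$ times. These answers suffice to simulate the whole epoch. At most $2N/n$ bits are read in this way.

Finally, pick $t$ uniformly and read the at most $S^D$ bits of the tiles visited by $\pi_t$. Output 1 exactly when $Z(\pi_t)<Z_0$.

By the choice of $D$, the algorithm has $R\le2^{\beta D/4}$ rounds, and it makes at most $2RM$ queries. Lemma 4 with unit weights bounds its divergence by

$$a_D\,R^{1/\beta}\cdot2RM=O(k\,2^{-D/2})=o(1),$$

since $k=O(D)$. On type 0 it outputs 1 with probability at most $4\zeta$, by Lemma 3. By Pinsker's inequality, the same holds on type 1 up to $o(1)$.

*The exponent.* Averaging (11) over units of type 1 now gives regret at least $gNZ_0/2$. We have

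$$gZ_0=\Theta\big(k^{-2}K^{-D}(1-1/W)^{2D}\big),\qquad K^{-D}=\Theta\big(N^{-1/3}2^{\beta D/12}\big).$$

So some market has regret

$$\Omega\Big(k^{-2}N^{2/3}\big[2^{\beta/12}(1-1/W)^2\big]^D\Big).$$

The logarithm of the bracket exceeds $1/(20A^2)$, and $D\ge\ln N/(3A)$. The regret is therefore $\Omega(N^{2/3+1/(60A^3)}/\ln^2N)$. Since $1/(60A^3)>10^{-21}$, the theorem follows. ∎

## B. REFERENCES

[1] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In *COLT*, 2017.

[2] A. Andoni, R. Krauthgamer, and K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. In *FOCS*, 2010.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[4] M. Babaioff, Y. Sharma, and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. In *EC*, 2009.

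[5] A. Badanidiyuru, R. Kleinberg, and Y. Singer. Learning on a budget: Posted price mechanisms for online procurement. In *EC*, 2012.

[6] A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. In *FOCS*, 2013.

[7] A. Badanidiyuru, J. Langford, and A. Slivkins. Resourceful contextual bandits. In *COLT*, 2014.

[8] S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. In *FOCS*, 2020.

[9] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In *COLT*, 2017.

[10] J. Chayes, L. Chayes, and R. Durrett. Connectivity properties of Mandelbrot's percolation process. *Probab. Theory Related Fields*, 1988.

[11] N. Devanur and S. Kakade. The price of truthfulness for pay-per-click auctions. In *EC*, 2009.

[12] J. Green and J.-J. Laffont. Partially verifiable information and mechanism design. *Rev. Econ. Stud.*, 1986.

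[13] Y. Han, Z. Zhou, A. Flores, E. Ordentlich, and T. Weissman. Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568.

[14] M. Hardt, N. Megiddo, C. Papadimitriou, and M. Wootters. Strategic classification. In *ITCS*, 2016.

[15] N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins. Adversarial bandits with knapsacks. In *FOCS*, 2019.

[16] R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, 2003.

[17] A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang. Contextual bandits with continuous actions: Smoothing, zooming, and adapting. In *COLT*, 2019.

[18] P. Liu, Z. Yang, Z. Wang, and W. W. Sun. Contextual dynamic pricing with strategic buyers. Preprint, 2023.

[19] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NIPS*, 2015.

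[20] A. Singla and A. Krause. Truthful incentives in crowdsourcing tasks using regret minimization mechanisms. In *WWW*, 2013.

[21] J. Xu and Y.-X. Wang. Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609, 2026.
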